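# A Short Proof of Linear Convergence for Distributed Aggregative Optimization with Coupled Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short, self-contained proof that the distributed aggregative primal-dual algorithm of Du and Meng converges linearly. The assumptions, the admissible stepsizes and the rate $\tau$ are those of their theorem. The proof adds two inequalities that contain the same coupling term with opposite signs. Its key step is to move a matrix weight off the projected multiplier and place the inverse weight on the auxiliary variable. This yields a Lyapunov function that contracts by $\tau$ at every step and shows that the original error measure satisfies $\varepsilon_k\le\frac{13}{6}\tau^k\varepsilon_0$. An example with three agents shows that a change of this kind is necessary, because the originally stated inequality $\varepsilon_{k+1}\le\tau\varepsilon_k$ can fail.

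**Index Terms.** Distributed aggregative optimization, coupled inequality constraints, primal-dual algorithm, linear convergence.

## I. INTRODUCTION

In many networked decision problems, the cost of an agent depends on its own action and on a network-wide average, such as a total load or the center of a formation. Li *et al.* [2] formulated the cooperative version of this problem and solved it at a linear rate by tracking the average and its gradient. When the agents also share a resource, they must in addition agree on a Lagrange multiplier.

Several primal-dual tools are available for this purpose. A concise rate proof for the centralized equality-constrained method was given in [5]. A proximal diffusion recursion was introduced in [3] and later placed in the general frameworks of [6], [7]. Meng and Li [4] applied that recursion to the multipliers of games with coupled inequalities. For a different tracking-based algorithm, a linear rate was obtained in [8] by singular perturbations. Du and Meng [1] combined the trackers of [2] with the multiplier update of [4], and stated a linear rate for aggregative optimization over an explicit range of stepsizes.

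The proof in [1] derives four coupled error recursions, one of them by reference to [4], and then absorbs the remainders of their weighted sum. Its delicate point is that the multiplier is projected in the Euclidean norm but measured in a weighted one. The analyses in [3, Theorem 1] and [7, Theorem 1] pass between these norms at the price of a smaller stepsize and a worse rate. The argument of [4, (38)–(39)], on which [1] relies, treats the projection as nonexpansive in the weighted norm, which it need not be.

This article makes two contributions.

i) Linear convergence is proved under the assumptions of [1, Theorem 1], for all of its stepsizes and with its rate. One primal and one dual inequality suffice. Apart from the Karush–Kuhn–Tucker (KKT) conditions, the tools are the Cauchy–Schwarz inequality and the Euclidean nonexpansiveness of a projection.

ii) One clause of that theorem, the one-step inequality for its particular error measure $\varepsilon_k$, is shown to be false. We prove the one-step inequality for a function within a factor of two of $\varepsilon_k$, and obtain the stated rate for $\varepsilon_k$ itself.

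The primal weight and the cancellation of the coupling term go back to [5]. The elementary tracking estimates follow [1], [2]. Identity (18) below is a reweighted form of [3, (35)] and [6, Lemma 10]. What is added here is the placement of the dual weights and the scalar estimate (19), which together cover the entire stepsize range with no loss in the rate.

Section II states the problem, Section III proves the theorem, Section IV gives the counterexample, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_Q^2:=x^TQx$, and $\preceq$ is the semidefinite order. The symbol $\operatorname{col}$ stacks vectors, $\mathbf 1$ is the all-ones vector in $\mathbb R^N$, and $\bar z$ is the average of the $N$ blocks of $\boldsymbol z$. An $N\times N$ matrix acts on stacked vectors through its Kronecker product with an identity matrix. $\Pi$ is the projection onto the nonnegative orthant.

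## II. PROBLEM FORMULATION

A group of $N\ge2$ agents seeks to solve

$$
\min_{\boldsymbol x}\ f(\boldsymbol x):=\sum_{i=1}^Nf_i(x_i,\phi(\boldsymbol x))\qquad\text{s.t.}\quad A\boldsymbol x\le b, \tag{1}
$$

where $\boldsymbol x=\operatorname{col}\{x_i\}$, $x_i\in\mathbb R^{d_i}$, $\phi(\boldsymbol x)=\frac1N\sum_ih_i(x_i)\in\mathbb R^n$, $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i\in\mathbb R^m$. Put $\Lambda:=\operatorname{diag}\{A_i\}$, $\boldsymbol b:=\operatorname{col}\{b_i\}$, $h(\boldsymbol x):=\operatorname{col}\{h_i(x_i)\}$ and $\nabla h(\boldsymbol x):=\operatorname{diag}\{\nabla h_i(x_i)\}$. For $j=1,2$, let $\nabla_jf(\boldsymbol x,\boldsymbol z)$ stack the gradients of $f_i(x_i,z_i)$ with respect to the $j$th argument, and set

$$
F(\boldsymbol x,\boldsymbol z):=\nabla_1f(\boldsymbol x,\boldsymbol z)+\nabla h(\boldsymbol x)\Big(\mathbf 1\otimes\frac1N\sum_{i=1}^N\nabla_2f_i(x_i,z_i)\Big).
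$$

By the chain rule, $\nabla f(\boldsymbol x)=F(\boldsymbol x,\mathbf 1\otimes\phi(\boldsymbol x))$.

**Assumption 1.**

i) $f$ is differentiable and $\nu$-strongly convex, with $\nu>0$.

ii) $F$ and $\nabla_2f$ are Lipschitz with constants $L_1$ and $L_2$, respectively, for the distance $\|\boldsymbol x-\boldsymbol x'\|+\|\boldsymbol z-\boldsymbol z'\|$.

iii) Each $h_i$ is differentiable, with $\|\nabla h_i\|\le L_3$ for some $L_3>0$.

iv) Each $A_i$ has full row rank.

**Assumption 2.** The weight matrix $W=[w_{ij}]$ of the communication graph is symmetric and doubly stochastic, and $\rho:=\|W-\frac1N\mathbf 1\mathbf 1^T\|<1$.

These are the hypotheses of [1]. The bound $\rho<1$, which the constants of [1] require, holds for a connected graph as soon as some $w_{ii}>0$.

Let $B$ be the positive semidefinite square root of $\frac12(I-W)$, and let $\underline\sigma$ be its smallest nonzero eigenvalue. The range of $B$ consists of the vectors whose blocks sum to zero.

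## III. MAIN RESULTS

With stepsizes $\alpha,\beta,\gamma>0$, the iteration analyzed in [1, (6)] is

$$
\begin{aligned}
\boldsymbol x_{k+1}&=\boldsymbol x_k-\alpha(\boldsymbol g_k+\Lambda^T\boldsymbol\lambda_k),\qquad \boldsymbol g_k:=\nabla_1f(\boldsymbol x_k,\boldsymbol z_k)+\nabla h(\boldsymbol x_k)\boldsymbol\mu_k,\\
\boldsymbol z_{k+1}&=W\boldsymbol z_k+h(\boldsymbol x_{k+1})-h(\boldsymbol x_k),\\
\boldsymbol\mu_{k+1}&=W\boldsymbol\mu_k+\nabla_2f(\boldsymbol x_{k+1},\boldsymbol z_{k+1})-\nabla_2f(\boldsymbol x_k,\boldsymbol z_k),\\
\boldsymbol v_{k+1}&=(I-B^2)\boldsymbol\lambda_k+\beta(\Lambda\boldsymbol x_{k+1}-\boldsymbol b)+B\boldsymbol y_k,\\
\boldsymbol y_{k+1}&=\boldsymbol y_k-\gamma B\boldsymbol v_{k+1},\\
\boldsymbol\lambda_{k+1}&=\Pi[\boldsymbol v_{k+1}].
\end{aligned}\tag{2}
$$

The vectors $\boldsymbol x_0$ and $\boldsymbol\lambda_0$ are arbitrary, $\boldsymbol z_0=h(\boldsymbol x_0)$, $\boldsymbol\mu_0=\nabla_2f(\boldsymbol x_0,\boldsymbol z_0)$, and $\boldsymbol y_0$ is any vector in the range of $B$.

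**Remark 1.** Taking $\boldsymbol y_0=0$ and eliminating $\boldsymbol y_k$ gives the agentwise form [1, Algorithm 1]. In its first update of $v_i$, the term $A_ix_{i,0}$ must be read as $b_i$, since otherwise $\boldsymbol b$ never enters that form.

We first identify the limit. Problem (1) is feasible because $A$ has full row rank, so it has a unique solution $\boldsymbol x^*$. As the constraints are affine, there is a KKT multiplier $\lambda^*\ge0$ with $\nabla f(\boldsymbol x^*)+A^T\lambda^*=0$ and $(A\boldsymbol x^*-b)^T\lambda^*=0$. Set

$$
\boldsymbol\lambda^*:=\mathbf 1\otimes\lambda^*,\qquad \boldsymbol v^*:=\mathbf 1\otimes\Big(\lambda^*+\frac\beta N(A\boldsymbol x^*-b)\Big).
$$

Then $\Pi[\boldsymbol v^*]=\boldsymbol\lambda^*$ and $B\boldsymbol v^*=B\boldsymbol\lambda^*=0$. The blocks of $\boldsymbol v^*-\boldsymbol\lambda^*-\beta(\Lambda\boldsymbol x^*-\boldsymbol b)$ sum to zero, so this vector equals $B\boldsymbol y^*$ for a unique $\boldsymbol y^*$ in the range of $B$.

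A tilde denotes the difference from the starred value, and $\tilde{\boldsymbol g}_k:=\boldsymbol g_k-\nabla f(\boldsymbol x^*)$. With $\boldsymbol p_k:=\beta\Lambda\tilde{\boldsymbol x}_{k+1}$, iteration (2) gives

$$
\tilde{\boldsymbol x}_{k+1}+\alpha\Lambda^T\tilde{\boldsymbol\lambda}_k=\tilde{\boldsymbol x}_k-\alpha\tilde{\boldsymbol g}_k, \tag{3}
$$

$$
\tilde{\boldsymbol v}_{k+1}=(I-B^2)\tilde{\boldsymbol\lambda}_k+\boldsymbol p_k+B\tilde{\boldsymbol y}_k,\qquad \tilde{\boldsymbol y}_{k+1}=\tilde{\boldsymbol y}_k-\gamma B\tilde{\boldsymbol v}_{k+1}. \tag{4}
$$

In particular, every $\tilde{\boldsymbol y}_k$ lies in the range of $B$.

Next, write $\ell:=1+2L_3^2$, $q:=\frac{1+\rho^2}2$ and $r:=\frac{1+\rho^2}{1-\rho^2}$. The constants of [1] are

$$
\begin{aligned}
c_1&:=\tfrac12-4L_2^2\ell\,\tfrac\alpha\gamma,\qquad\qquad \delta:=\alpha\beta c_1\lambda_{\min}(\Lambda\Lambda^T),\\
\kappa&:=1-\tfrac{\alpha\nu}2+4\alpha^2L_1^2\ell\,(2-c_1),\\
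\kappa_1&:=q+16rL_1^2L_3^2\big(3\alpha^2+\tfrac\alpha\nu\big)+64rL_2^2L_3^2\,\tfrac\alpha\gamma\big(2L_1^2\ell\alpha^2+1\big),\\
\kappa_2&:=q+8rL_2^2L_3^2\ell\alpha^2+r\gamma L_3^2\big(3\alpha+\tfrac4\nu\big),\\
\tau&:=\max\{\kappa,\ \kappa_1,\ \kappa_2,\ 1-\delta,\ 1-\gamma\underline\sigma^2\}.
\end{aligned}
$$

The stepsizes are required to satisfy

$$
\kappa,\kappa_1,\kappa_2<1,\qquad c_1>0,\qquad 2\kappa\beta\|\Lambda\|^2<\nu,\qquad (1-\delta)\gamma<2-2\|B\|^2. \tag{5}
$$

Every choice allowed in [1, (16)] satisfies (5). There, $c_1>0$ is implicit in the upper bound on $\beta$.

Finally, let

$$
P:=I-2\alpha\beta\Lambda^T\Lambda,\qquad M:=I-\gamma B^2,\qquad\theta:=\frac{1-2\delta}{1-\delta},
$$

and denote the tracking errors by $\zeta_k:=\|\boldsymbol z_k-\mathbf 1\otimes\bar z_k\|$ and $\eta_k:=\|\boldsymbol\mu_k-\mathbf 1\otimes\bar\mu_k\|$. Assumptions 1 and 2 and condition (5) are in force in the three lemmas below. The first collects their direct consequences.

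**Lemma 1.**

i) $\nabla f$ is Lipschitz with a constant $L$ such that $L^2\le\frac32\ell L_1^2$, and $\|\boldsymbol g_k-\nabla f(\boldsymbol x_k)\|\le L_1\zeta_k+L_3\eta_k$.

ii) $\kappa>0$, $P\succeq\frac57I$, $0<\delta<\frac1{14}$, and

$$
2(1-\delta)M\succeq(1-2\delta)I+W^2. \tag{6}
$$

In particular, $\frac{12}{13}<\theta<1$ and $\frac\theta2I\preceq M\preceq I$.

*Proof.* See Appendix I. ∎

The primal energy, the dual energy and the term they exchange are defined by

$$
\begin{aligned}
E_k&:=\|\tilde{\boldsymbol x}_k\|_P^2+T_k,\qquad\text{where}\quad T_k:=\frac{\zeta_k^2}{4rL_3^2}+\frac{\alpha\,\eta_k^2}{r\gamma},\\
H_k&:=\theta\Big(\|\tilde{\boldsymbol\lambda}_k\|^2+\frac1\gamma\|\tilde{\boldsymbol y}_k\|_{M^{-1}}^2\Big),\\
S_k&:=\delta\|\tilde{\boldsymbol\lambda}_k\|^2+2\tilde{\boldsymbol\lambda}_k^T\boldsymbol p_k+2\|\boldsymbol p_k\|^2.
\end{aligned}
$$

**Lemma 2.** For all $k\ge0$, $\ E_{k+1}\le\tau E_k-\frac\alpha\beta S_k$.

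*Proof.* See Appendix II. ∎

**Lemma 3.** For all $k\ge0$, $\ H_{k+1}\le\tau H_k+S_k$.

*Proof.* See Appendix III. ∎

The convergence theorem now follows by addition.

**Theorem 1.** Let Assumptions 1 and 2 and condition (5) hold. Along iteration (2), let

$$
\varepsilon_k:=E_k+\frac\alpha\beta\Big(\|\tilde{\boldsymbol\lambda}_k\|_M^2+\frac1\gamma\|\tilde{\boldsymbol y}_k\|^2\Big)
$$

be the error measure of [1], and let $V_k:=E_k+\frac\alpha\beta H_k$. Then $\tau\in(0,1)$ and

$$
V_{k+1}\le\tau V_k,\qquad \tfrac{12}{13}\,\varepsilon_k\le V_k\le2\varepsilon_k\qquad(k\ge0). \tag{7}
$$

Consequently,

$$
\varepsilon_k\le\tfrac{13}6\,\tau^{k-j}\varepsilon_j\qquad(k\ge j\ge0), \tag{8}
$$

and $\boldsymbol x_k\to\boldsymbol x^*$, $\boldsymbol\lambda_k\to\mathbf 1\otimes\lambda^*$ linearly.

*Proof.* Condition (5) and Lemma 1-ii) give $\tau\in(0,1)$. Multiply the inequality of Lemma 3 by $\alpha/\beta$ and add it to that of Lemma 2. The terms $S_k$ cancel, leaving $V_{k+1}\le\tau V_k$.

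From $\frac\theta2I\preceq M\preceq I$ we get $\theta M\preceq\theta I\preceq2M$ and $\theta I\preceq\theta M^{-1}\preceq2I$. Since $E_k\ge0$, it follows that $\theta\varepsilon_k\le V_k\le2\varepsilon_k$. This proves (7), hence (8). The last assertion holds because $P$ and $M$ are positive definite. ∎

**Remark 2.** The functions $V_k$ and $\varepsilon_k$ differ only in their dual parts. Up to the scalar $\theta$, the weights $(M,I)$ on $(\tilde{\boldsymbol\lambda}_k,\tilde{\boldsymbol y}_k)$ are replaced by $(I,M^{-1})$. The multiplier is thus measured in the norm in which it is projected. The rate $\tau$ is unchanged, and the next section shows that the constant in (8) cannot be replaced by $1$.

## IV. NUMERICAL EXAMPLE

We give an instance in which $\varepsilon_1>\tau\varepsilon_0$, although $\boldsymbol\lambda_0\ge0$ and $\boldsymbol y_0=0$. This section is not used in the proof of Theorem 1.

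Let $t>0$ be small. Take $N=3$, scalar variables, and

$$
f_i(x_i,z_i)=\tfrac12x_i^2,\qquad h_i(x_i)=t^4x_i,\qquad A_i=1,\qquad\boldsymbol b=t^{-1}(2,2,-4)^T.
$$

Assumption 1 holds with $\nu=L_1=L_2=1$ and $L_3=t^4$. Let $W$ be symmetric and doubly stochastic with $w_{12}=\frac1{10}$ and $w_{13}=w_{23}=t^3$. The nonzero eigenvalues of $B^2$ are $\frac1{10}+\frac12t^3$, on $(1,-1,0)^T$, and $\underline\sigma^2=\frac32t^3$, on $(1,1,-2)^T$. Hence $\rho=1-3t^3$.

Choose $\alpha=\beta=t$ and $\gamma=\frac95$. As $t\to0$,

$$
c_1\to\tfrac12,\qquad\kappa=1-\tfrac t2+O(t^2),\qquad\kappa_1,\kappa_2=1-3t^3+O(t^5),\qquad\delta=\tfrac{t^2}2+O(t^3),
$$

while $2-2\|B\|^2=\frac95-t^3$. For small $t$, therefore, both (5) and [1, (16)] hold, and $\tau=1-\gamma\underline\sigma^2=1-2.7t^3$.

Here $\boldsymbol x^*=\boldsymbol\lambda^*=\boldsymbol v^*=0$ and $B\boldsymbol y^*=(2,2,-4)^T$. Start from $\boldsymbol x_0=\boldsymbol y_0=0$ and $\boldsymbol\lambda_0=(20,0,0)^T$, so that $E_0=0$ and $\boldsymbol x_1=-t\boldsymbol\lambda_0$. The vector $\boldsymbol e:=B\tilde{\boldsymbol y}_0=(-2,-2,4)^T$ satisfies $\|\boldsymbol e\|^2=\underline\sigma^2\|\tilde{\boldsymbol y}_0\|^2$. As $t\to0$,

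$$
\boldsymbol v_1\to(17,-1,4)^T,\qquad\boldsymbol\lambda_1\to(17,0,4)^T,\qquad\gamma\|B\boldsymbol a\|^2\to0.09\,(a_1-a_2)^2\quad(\boldsymbol a\in\mathbb R^3).
$$

Using $E_1\ge0$ and expanding $\|\tilde{\boldsymbol y}_1\|^2$ by (4), we obtain

$$
\begin{aligned}
\varepsilon_1-\tau\varepsilon_0&\ge\|\boldsymbol\lambda_1\|_M^2-\tau\|\boldsymbol\lambda_0\|_M^2+\|\boldsymbol e\|^2-2\boldsymbol e^T\boldsymbol v_1+\gamma\|B\boldsymbol v_1\|^2\\
&\longrightarrow278.99-364+24+32+29.16=0.15>0.
\end{aligned}
$$

Thus [1, (17)] fails for all sufficiently small $t$. The cause is that the projection increases the weighted norm: $\|\boldsymbol v_1\|_M^2\to276.84$, whereas $\|\Pi[\boldsymbol v_1]\|_M^2\to278.99$.

## V. CONCLUSION

The linear convergence of the algorithm of Du and Meng follows from two energy inequalities, under the original assumptions and stepsizes and with the original rate. Measuring the multiplier in the Euclidean norm makes the dual step elementary and corrects the one-step inequality. It would be of interest to treat local set constraints in the same way.

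## APPENDIX I: PROOF OF LEMMA 1

i) The map $h$ is $L_3$-Lipschitz, and so is its orthogonal projection $\mathbf 1\otimes\phi$. Hence $\nabla f=F(\cdot,\mathbf 1\otimes\phi(\cdot))$ is Lipschitz with $L:=L_1(1+L_3)$. The bound on $L^2$ follows from

$$
(1+L_3)^2=\tfrac32\ell-\tfrac12(1-2L_3)^2\le\tfrac32\ell. \tag{9}
$$

Since $W$ preserves block averages, induction in (2) gives $\bar z_k=\phi(\boldsymbol x_k)$ and $\bar\mu_k=\frac1N\sum_i\nabla_2f_i(x_{i,k},z_{i,k})$. Therefore

$$
\boldsymbol g_k-\nabla f(\boldsymbol x_k)=F(\boldsymbol x_k,\boldsymbol z_k)-F(\boldsymbol x_k,\mathbf 1\otimes\bar z_k)+\nabla h(\boldsymbol x_k)(\boldsymbol\mu_k-\mathbf 1\otimes\bar\mu_k),
$$

which has norm at most $L_1\zeta_k+L_3\eta_k$.

ii) As $\nu^2\le L^2\le\frac32\ell L_1^2$ and $0<c_1\le\frac12$,

$$
\kappa\ge1-\tfrac12\alpha\nu+4\alpha^2\nu^2\ge\tfrac72\alpha\nu.
$$

By (5), $2\alpha\beta\|\Lambda\|^2<\alpha\nu/\kappa\le\frac27$. This gives $P\succeq\frac57I$ and $\delta<\frac1{14}$, and $\delta>0$ because each $A_i$ has full row rank. The last condition in (5) gives

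$$
2(1-\delta)\gamma B^2\preceq4B^2(I-B^2)=I-W^2,
$$

which is (6). ∎

## APPENDIX II: PROOF OF LEMMA 2

We omit the index $k$, write $+$ for $k+1$, and put $\Delta:=\|\boldsymbol x_+-\boldsymbol x\|$. Taking squared norms in (3) gives

$$
\|\tilde{\boldsymbol x}_+\|^2+2\alpha\tilde{\boldsymbol\lambda}^T\Lambda\tilde{\boldsymbol x}_++\alpha^2\|\Lambda^T\tilde{\boldsymbol\lambda}\|^2=\|\tilde{\boldsymbol x}\|^2-2\alpha\tilde{\boldsymbol x}^T\tilde{\boldsymbol g}+\alpha^2\|\tilde{\boldsymbol g}\|^2. \tag{10}
$$

By strong convexity, Lemma 1-i) and the Cauchy–Schwarz inequality (with $\frac38+\frac18+\frac12=1$ in the second line),

$$
-2\tilde{\boldsymbol x}^T\tilde{\boldsymbol g}\le-2\nu\|\tilde{\boldsymbol x}\|^2+2\|\tilde{\boldsymbol x}\|(L_1\zeta+L_3\eta)\le-\tfrac32\nu\|\tilde{\boldsymbol x}\|^2+\tfrac4\nu(L_1^2\zeta^2+L_3^2\eta^2), \tag{11}
$$

$$
\|\tilde{\boldsymbol g}\|^2\le(L\|\tilde{\boldsymbol x}\|+L_1\zeta+L_3\eta)^2\le4\ell L_1^2\|\tilde{\boldsymbol x}\|^2+8L_1^2\zeta^2+2L_3^2\eta^2. \tag{12}
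$$

For the trackers, (2) and $\|W-I\|\le2$ give $\|\boldsymbol z_+-\boldsymbol z\|\le2\zeta+L_3\Delta$. Subtracting block averages in (2) then yields

$$
\zeta_+\le\rho\zeta+L_3\Delta,\qquad\eta_+\le\rho\eta+L_2\big((1+L_3)\Delta+2\zeta\big). \tag{13}
$$

Since $\rho^2/q+1/r=1$, we have $(\rho a+a')^2\le qa^2+ra'^2$ for all real $a,a'$. By (9) and $\frac34+\frac14=1$, we also have $((1+L_3)\Delta+2\zeta)^2\le2\ell\Delta^2+16\zeta^2$. Squaring (13) therefore gives

$$
T_+\le qT+16L_2^2\tfrac\alpha\gamma\,\zeta^2+\tfrac{1-c_1}2\Delta^2. \tag{14}
$$

Add (10) and (14), and use $\frac12\Delta^2\le\alpha^2\|\tilde{\boldsymbol g}\|^2+\alpha^2\|\Lambda^T\tilde{\boldsymbol\lambda}\|^2$, which follows from (3). We obtain

$$
\begin{aligned}
&\|\tilde{\boldsymbol x}_+\|^2+T_++2\alpha\tilde{\boldsymbol\lambda}^T\Lambda\tilde{\boldsymbol x}_++c_1\alpha^2\|\Lambda^T\tilde{\boldsymbol\lambda}\|^2\\
&\qquad\le\|\tilde{\boldsymbol x}\|^2-2\alpha\tilde{\boldsymbol x}^T\tilde{\boldsymbol g}+(2-c_1)\alpha^2\|\tilde{\boldsymbol g}\|^2+qT+16L_2^2\tfrac\alpha\gamma\,\zeta^2.
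\end{aligned}\tag{15}
$$

The left side is at least $E_++\frac\alpha\beta S$, because $\|\tilde{\boldsymbol x}_+\|^2=\|\tilde{\boldsymbol x}_+\|_P^2+\frac{2\alpha}\beta\|\boldsymbol p\|^2$ and $c_1\alpha^2\Lambda\Lambda^T\succeq\frac\alpha\beta\delta I$.

On the right side, insert (11) and (12). Apart from $qT$, the coefficients of $\|\tilde{\boldsymbol x}\|^2$, $\zeta^2$ and $\eta^2$ are, respectively,

$$
\begin{aligned}
1-\tfrac32\alpha\nu+4(2-c_1)\alpha^2\ell L_1^2&=\kappa-\alpha\nu,\\
\tfrac{4\alpha}\nu L_1^2+8(2-c_1)\alpha^2L_1^2+16L_2^2\tfrac\alpha\gamma&=\frac{\kappa_1-q}{4rL_3^2},\\
\tfrac{4\alpha}\nu L_3^2+2(2-c_1)\alpha^2L_3^2&=\frac{\alpha(\kappa_2-q)}{r\gamma}.
\end{aligned}\tag{16}
$$

The condition on $\beta$ in (5) gives $(\kappa-\alpha\nu)I\preceq\kappa P$. Hence the right side of (15) is at most $\max\{\kappa,\kappa_1,\kappa_2\}E\le\tau E$. ∎

## APPENDIX III: PROOF OF LEMMA 3

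We keep the conventions of Appendix II and put $\boldsymbol u:=(I-B^2)\tilde{\boldsymbol\lambda}+\boldsymbol p$. Then (4) reads

$$
\tilde{\boldsymbol v}_+=\boldsymbol u+B\tilde{\boldsymbol y},\qquad\tilde{\boldsymbol y}_+=M\tilde{\boldsymbol y}-\gamma B\boldsymbol u. \tag{17}
$$

Expand the two squares on the left of (18). The cross terms $\pm2\boldsymbol u^TB\tilde{\boldsymbol y}$ cancel, and the relations $B^2+M/\gamma=I/\gamma$ and $I+\gamma B^2M^{-1}=M^{-1}$ give

$$
\|\tilde{\boldsymbol v}_+\|^2+\tfrac1\gamma\|\tilde{\boldsymbol y}_+\|_{M^{-1}}^2=\|\boldsymbol u\|_{M^{-1}}^2+\tfrac1\gamma\|\tilde{\boldsymbol y}\|^2. \tag{18}
$$

The projection is nonexpansive, so $\|\tilde{\boldsymbol\lambda}_+\|\le\|\tilde{\boldsymbol v}_+\|$. On the range of $B$, the eigenvalues of $M$ lie in $(0,\tau]$, so $\|\tilde{\boldsymbol y}\|^2\le\tau\|\tilde{\boldsymbol y}\|_{M^{-1}}^2$.

It remains to bound $\boldsymbol u$. Note that $2\boldsymbol u=W\tilde{\boldsymbol\lambda}+(\tilde{\boldsymbol\lambda}+2\boldsymbol p)$. Work in an orthonormal eigenbasis of $W$, which also diagonalizes $M$. For one basis vector, let $s$ and $s_M$ be the eigenvalues of $W$ and $M$, and let $u,a,p$ be the coordinates of $\boldsymbol u,\tilde{\boldsymbol\lambda},\boldsymbol p$. The Cauchy–Schwarz inequality and (6) give

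$$
\begin{aligned}
4(1-2\delta)u^2&\le(s^2+1-2\delta)\big[(1-2\delta)a^2+(a+2p)^2\big]\\
&\le4(1-\delta)\,s_M\big[(1-\delta)a^2+2ap+2p^2\big].
\end{aligned}\tag{19}
$$

Dividing by $4(1-\delta)s_M$ and summing over the basis yields

$$
\theta\|\boldsymbol u\|_{M^{-1}}^2\le(1-2\delta)\|\tilde{\boldsymbol\lambda}\|^2+S=(1-\delta)\,\theta\|\tilde{\boldsymbol\lambda}\|^2+S\le\tau\theta\|\tilde{\boldsymbol\lambda}\|^2+S.
$$

Multiplying (18) by $\theta$ and inserting these three bounds gives $H_+\le\tau H+S$. ∎

## REFERENCES

[1] K. Du and M. Meng, "Linear convergence of distributed aggregative optimization with coupled inequality constraints," arXiv:2306.06700, 2023.

[2] X. Li, L. Xie, and Y. Hong, "Distributed aggregative optimization over multi-agent networks," *IEEE Trans. Autom. Control*, vol. 67, no. 6, pp. 3165–3171, 2022.

[3] S. A. Alghunaim, K. Yuan, and A. H. Sayed, "A linearly convergent proximal gradient algorithm for decentralized optimization," in *Proc. Adv. Neural Inf. Process. Syst.*, 2019; arXiv:1905.07996.

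[4] M. Meng and X. Li, "Linear last-iterate convergence for continuous games with coupled inequality constraints," arXiv:2207.13924, 2022.

[5] S. A. Alghunaim and A. H. Sayed, "Linear convergence of primal-dual gradient methods and their performance in distributed optimization," *Automatica*, vol. 117, 2020; arXiv:1904.01196.

[6] J. Xu, Y. Tian, Y. Sun, and G. Scutari, "Distributed algorithms for composite optimization: Unified framework and convergence analysis," *IEEE Trans. Signal Process.*, 2021; arXiv:2002.11534.

[7] J. Li and H. Su, "NPGA: A unified algorithmic framework for decentralized constraint-coupled optimization," *IEEE Trans. Control Netw. Syst.*, 2024; arXiv:2205.11119.

[8] G. Carnevale, F. Fabiani, F. Fele, K. Margellos, and G. Notarstefano, "Tracking-based distributed equilibrium seeking for aggregative games," *IEEE Trans. Autom. Control*, pp. 6026–6041, 2024; arXiv:2210.14547.

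Equation and lemma numbers in citations refer to the arXiv versions.
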